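# Being Shown Two Examples can be Faster than Asking Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Rivest and Yin's separation between teacher-directed and self-directed learning. They showed that, if one-way functions exist, some concept class can be taught with a linear number of mistakes, although every polynomial-time learner that selects its own examples makes superpolynomially many. We obtain this from a concept class with a one-line definition and a single reduction, which only counts the learner's mistakes. Under the same assumption, the teacher's bound improves from $n$ to $2$, and the lower bound holds for all sufficiently large $n$ instead of infinitely many.

## 1 Introduction

In this paper, we give a simple explanation of why an efficient learner can need a teacher. We compare two forms of on-line prediction, both due to Goldman, Rivest, and Schapire [7]:

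- teacher-directed learning, where the examples are ordered by someone who knows the target concept, and
- self-directed learning, where the learner orders them as it goes.

Early results on natural concept classes, by Goldman and Kearns [6] and by Goldman and Sloan [8], favored the self-directed learner. Rivest and Yin [13] showed that the advantage can go the other way. From any one-way function, they built a class over $\{0,1\}^n$ with at most $n$ mistakes in the first model and superpolynomially many in the second.

Their construction erases all long runs of 1's from a pseudorandom function and then plants one such run at a position that names the key. Their analysis shows that the result is still pseudorandom. This takes three indistinguishability lemmas, one of which repeats the hybrid argument of Goldreich, Goldwasser, and Micali [10]. A fourth lemma derives the mistake bound from the equivalence between indistinguishability and unpredictability.

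We replace these steps by two observations. First, if instances come in pairs with opposite labels, then one pair with equal labels can identify the concept, and there is nothing to erase. Second, if each key allows exponentially many positions for that pair, then any short run of the learner misses one of them. The learner must succeed for *every* target, so we may choose the position after seeing the run. Consequently, we never have to show that the special pair is hard to find, or that the modified function is pseudorandom. The only outside result needed is the existence of pseudorandom functions, which is also the starting point of [13].

The idea of naming the key by the position of a planted pattern is Rivest and Yin's, and they credit a related construction to Amsterdam [1]. Pairs of instances whose labels are individually pseudorandom but jointly informative appear in Awasthi, Feldman, and Kanade [2, Appendix F], where a pair reveals one bit of the key to a learner with local membership queries. The use of pseudorandom functions to obstruct learning goes back to [10, 14].

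Ben-David and Eiron [3] showed, without cryptography, that self-directed learning can cost arbitrarily more than teacher-directed learning (see also [4, 5]). However, lower bounds that ignore running time cannot give the theorem considered here. If every concept over $\{0,1\}^n$ is specified by $t$ labeled examples, then there are at most $2^{t(n+1)}$ concepts, and the halving algorithm [12] makes at most $t(n+1)$ mistakes.

We recall the models in §2 and pseudorandom functions in §3. The whole proof of the separation is in §4. In §5, we recover the corollaries of [13] and adapt the method to the original concept class. Two questions are left in §6.

## 2 The learning models

A *concept class* is a sequence $\mathcal C=\{\mathcal C_n\}$, where $\mathcal C_n$ is a set of functions from $\{0,1\}^n$ to $\{0,1\}$. The learner knows the class but not the *target* $c\in\mathcal C_n$. In each stage, an instance that has not yet appeared is selected, the learner predicts its label, and the true label is revealed. A wrong prediction is a *mistake*. A *polynomial-time* learner spends time polynomial in $n$ on each stage.

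### The self-directed learning model

Here the learner $A$ selects the instances. Let $M_S(\mathcal C_n,A)$ be its largest number of mistakes over all targets in $\mathcal C_n$, and over all coin tosses if $A$ is randomized. As in [13], the optimal bound $optM_S(\mathcal C_n)$ is *superpolynomial* if, for every polynomial-time $A$ and every polynomial $P$, we have $M_S(\mathcal C_n,A)>P(n)$ for infinitely many $n$.

We will simulate $A$ for polynomially many stages on labels that need not come from any concept. We may assume that $A$ still respects its time bound and selects new instances. If it ever fails to, the simulator takes over, always selecting the least unused instance and predicting 0. This changes no run on a target in $\mathcal C_n$.

### The teacher-directed learning model

Here the instances are selected by a teacher who knows the target. A learner is *consistent* if each of its predictions, together with all labels revealed earlier, agrees with some concept in $\mathcal C_n$. The quantity $optM_T(\mathcal C_n)$ is the least mistake bound that one teacher can guarantee for all targets and all polynomial-time consistent learners. So that the guarantee is not vacuous, some polynomial-time learner must be consistent on the teacher's sequences.

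## 3 Some background in cryptography

Let $n\ge2$ and $k=\lfloor n/2\rfloor$. We use pseudorandom functions in the following form.

**Theorem 1** [10, 11] *If one-way functions exist, then there are functions $f_s:\{0,1\}^{n-1}\to\{0,1\}$, indexed by keys $s\in\{0,1\}^k$, with two properties. First, $f_s(x)$ is computable from $s$ and $x$ in polynomial time. Second, for every probabilistic polynomial-time oracle algorithm $D$,*

$$\Pr_s\left[D^{f_s}(1^n)\text{ accepts}\right]-\Pr_g\left[D^{g}(1^n)\text{ accepts}\right]\longrightarrow 0\qquad(n\to\infty),$$

*where $s$ is a uniform key and $g$ is a uniformly random function from $\{0,1\}^{n-1}$ to $\{0,1\}$.*

This is the standard construction, which allows any polynomial input length [9, §3.6.4]. We take $k$-bit keys and $2k$-bit inputs, keep one output bit, and pad $x$ with a zero when $n$ is even.

## 4 The power of two examples

Assume that one-way functions exist, and fix the functions of Theorem 1. Write each instance in $\{0,1\}^n$ as $(x,b)$, where $b$ is its last bit. We call $\{(x,0),(x,1)\}$ the *pair* $x$.

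Define $\mathcal C_n=\{c_z : z\in\{0,1\}^{n-1}\}$ by

$$
c_z(x,b)=\begin{cases}
1 & \text{if } x=z,\\
f_s(x)\oplus b & \text{if } x\ne z,
\end{cases}
\qquad\text{where } s \text{ is the first } k \text{ bits of } z.
$$

Thus each concept has an index of fewer than $n$ bits, from which it can be evaluated in polynomial time. The next two theorems give the separation.

**Theorem 2** *$optM_T(\mathcal C_n)\le 2$.*

**Proof.** To teach $c_z$, present the positive examples $(z,0)$ and $(z,1)$ first. Every other concept gives these two instances opposite labels, so a consistent learner makes no mistake after seeing them. A polynomial-time consistent learner exists: it predicts 1 on these two instances, reads off $z$, and evaluates $c_z$ from then on. □

**Theorem 3** *For every polynomial-time self-directed learner $A$ and every polynomial $P$, we have $M_S(\mathcal C_n,A)>P(n)$ for all sufficiently large $n$.*

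**Proof.** By increasing $P$, we may assume that its coefficients are nonnegative integers. Put $m=P(n)$ and $T=4m+2$, and let $n$ be large enough that $T<2^{n-1-k}$. Consider the following polynomial-time algorithm $D$ with oracle $g$.

> Run $A$ for $T$ stages, giving each selected instance $(x,b)$ the label $g(x)\oplus b$. Accept if and only if $A$ makes at most $m$ mistakes.

*If $g$ is uniformly random, then $D$ accepts with probability at most $1/2$.* The $T$ instances are distinct, so they touch at least $2m+1$ pairs. When a pair $x$ is first touched, $g(x)$ is a uniform bit, independent of the history and of the current prediction. Hence the first $2m+1$ predictions on new pairs are wrong independently, each with probability $1/2$. By symmetry, the probability that at most $m$ of them are wrong is $1/2$.

*If $M_S(\mathcal C_n,A)\le m$, then $D$ always accepts $g=f_s$, for every key $s$.* Consider any run of $D^{f_s}$. It touches at most $T$ pairs, while $2^{n-1-k}>T$ strings $z$ begin with $s$. Choose such a $z$ whose pair is untouched. Every label given to $A$ agrees with $c_z$, so these $T$ stages are also the first $T$ stages of a run of $A$ on the target $c_z$. They therefore contain at most $m$ mistakes.

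So the difference in Theorem 1 is at least $1/2$ for each large $n$ with $M_S(\mathcal C_n,A)\le P(n)$. There can be only finitely many such $n$. □

### Remarks

The class $\mathcal C$ is easy to distinguish from random functions, since almost every pair has opposite labels. Rivest and Yin use pseudorandomness of the whole class as a route to the lower bound, but it is more than the bound requires. It suffices that at least half of the learner's stages open a new pair.

It would not suffice to hide the key at a single positive instance in a separate, otherwise negative region. Correct predictions are free, so a learner could sweep that region and find the key with one mistake. With pairs, the learner must risk a mistake at each position it tests.

## 5 Discussions

The separation is now proved. In this section, we first check that $\mathcal C$ has the three further properties obtained in [13, §5]. We continue to assume that one-way functions exist.

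**Corollary 4** *$\mathcal C$ is not learnable in polynomial time in Littlestone's mistake-bound model.*

**Proof.** A learner for that model becomes a self-directed learner by taking the instances in lexicographic order. Apply Theorem 3. □

**Corollary 5** *Every polynomial-time self-directed learner $A$ has $M_S(\mathcal C_n,A)=\omega(\mathrm{VC}(\mathcal C_n))$, where $\mathrm{VC}$ is the Vapnik-Chervonenkis dimension.*

**Proof.** We have $\mathrm{VC}(\mathcal C_n)\le\log_2|\mathcal C_n|=n-1$. Apply Theorem 3 with $P(n)=n^2$. □

**Theorem 6** *$\mathcal C$ is not learnable in polynomial time in Valiant's distribution-free model.*

**Proof.** Suppose that a polynomial-time learner, given $q=q(n)$ uniform examples, outputs with probability at least $7/8$ a polynomial-time hypothesis of error at most $1/8$. Given an oracle $g$, draw $q+1$ uniform instances and label each $(x,b)$ by $g(x)\oplus b$. Run the learner on the first $q$, enforcing its time bounds, and accept if its hypothesis is right on the last.

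For random $g$, we accept with probability at most $1/2+q/2^{n-1}$. For $g=f_s$, let $z=s0\cdots0$. All labels agree with $c_z$ unless some instance lies in pair $z$, so we accept with probability at least $3/4-(q+1)/2^{n-1}$. This contradicts Theorem 1. □

Counting mistakes also gives a direct proof for the particular class $\mathcal C^*$ of [13], at the price of two extra tests. That class starts from pseudorandom functions $l_s:\{0,1\}^n\to\{0,1\}$ with $n$-bit keys [10], which have the two properties in Theorem 1 for these lengths. Read strings as integers modulo $2^n$, and call $\{x,\dots,x+n-1\}$ the *window starting at $x$*. The concept $c^*_s$ is obtained from $l_s$ by relabeling with 0 the start of every all-1 window, and then writing $01^n0$ at positions $s-1,\dots,s+n$. As Rivest and Yin observe, the only all-1 window left starts at $s$, so its $n$ examples teach $c^*_s$.

**Theorem 7** *Theorem 3 also holds with $\mathcal C^*$ in place of $\mathcal C$.*

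**Proof.** Let $m=P(n)$ as before, let $N=2m+1$, and let $n$ be large. Given an oracle $g:\{0,1\}^n\to\{0,1\}$, run $A$ for $N$ stages with labels $g(x)$. Let $Y$ consist of the $n$ least instances that $A$ did not select. Accept if any of the following holds:

- (a) $A$ made at most $m$ mistakes;
- (b) some selected instance starts an all-1 window of $g$;
- (c) $l_{x-j}$ agrees with $g$ on $Y$, for some selected $x$ and some $j$ with $-1\le j\le n$.

If $g=l_s$ and both (b) and (c) fail, then every label given to $A$ agrees with $c^*_s$. So whenever $M_S(\mathcal C^*_n,A)\le m$, we always accept $l_s$.

Now let $g$ be random. Event (a) has probability $1/2$. Each stage touches at most $n$ previously untouched windows, and given the history, each of these is all-1 with probability $2^{-n}$. So (b) has probability at most $Nn2^{-n}$. Given the run, the values of $g$ on $Y$ are independent and uniform, so (c) has probability at most $N(n+2)2^{-n}$. We therefore accept with probability $1/2+o(1)$. Since the functions $l_s$ are pseudorandom, $M_S(\mathcal C^*_n,A)\le P(n)$ holds for only finitely many $n$. □

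## 6 Open problems

Our class, like that of [13], is designed for the separation. We do not know whether a familiar class of formulas or automata has teaching sets of constant size and yet forces superpolynomially many mistakes on efficient self-directed learners.

Rivest and Yin asked whether classes that are easy to teach but hard to learn alone can be used to build cryptosystems. Our proof does not address this. In particular, does a polynomial-time evaluable class satisfying Theorems 2 and 3 imply that one-way functions exist?
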